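# Symmetry Removes the Parameter Count from Center-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Chakraborty, Das and Xu study clustering objectives that combine the Bregman divergences from a point to $k$ centroids in $\mathbb R^p$ through a monotone Lipschitz function. In units of their bound on the loss, the error is $O(\sqrt{kp/n})$, and vector contraction improves this to $O(\sqrt{k/n})$. We ask what changes when the objective ignores the order of the centroids, as the usual objectives do. The worst-case uniform deviation then has exact order $\sqrt{\min\{k,\sqrt p,n^{1/3}\}/n}$, and an empirical minimizer can have excess risk of order $n^{-1/3}$. Projecting the centroids onto the convex hull of the data lowers the excess risk to $O(\sqrt{\log n/n})$ for all $k$ and $p$, which is minimax optimal up to $\sqrt{\log n}$. Without symmetry, no estimator improves on $\sqrt{k/n}$ by more than a factor $\log k$. We also give a sharper, nearly optimal rate for concave objectives and a Median-of-Means version that tolerates arbitrary outliers.

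## 1 Introduction

A center-based clustering method summarizes data $X_1,\dots,X_n\in\mathbb R^p$ by centroids $\Theta=(\theta_1,\dots,\theta_k)$. Paul et al. (2021) treat many such methods together through the loss
$$f_\Theta(x)=\Psi\big(d_\phi(x,\theta_1),\dots,d_\phi(x,\theta_k)\big),$$
where $d_\phi$ is a Bregman divergence and the aggregator $\Psi$ is monotone and Lipschitz. Their assumptions bound the loss by a number $B$. Their uniform deviation bound has order $B\sqrt{kp/n}$, which charges for every coordinate of every centroid.

All of their examples have a further property that the analysis does not use: $\Psi$ is symmetric. *How many of the $kp$ parameters must be paid for when the centroids carry no labels?* Dividing a covering number by $k!$ suggests that the saving is small. We show that a single logarithm suffices.

| Aggregator | Quantity, in the worst case | Upper bound | Lower bound |
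|---|---|---|---|
| arbitrary | minimax excess risk, $k\le n$ | $B\sqrt{k/n}$ (known) | $B\sqrt{k/n}\,/\log k$ |
| symmetric | uniform deviation | $B\sqrt{\min\{k,\sqrt p,n^{1/3}\}/n}$ | the same |
| symmetric | minimax excess risk | $B\sqrt{\log n/n}$ | $B/\sqrt n$ |

A symmetric loss depends only on the empirical distribution of the centroids. A Gaussian comparison then replaces the loss process by one that is linear in this distribution, and a linear process attains its supremum at a single centroid.

Section 2 defines the estimators. Section 3 states the upper bounds, the lower bounds and the robust extension. The proofs are in the Appendix.

### 1.1 Related analyses

For $k$-means, Biau et al. (2008) proved a dimension-free rate $k/\sqrt n$, and Fefferman et al. (2016) obtained $\sqrt{k/n}$ up to logarithms. Lower bounds begin with Bartlett et al. (1998), whose pairing scheme we reuse. Sharp rates for this one objective are the subject of *Optimal rates for learning $k$-means* (arXiv:2612.45100). Vellal et al. (2022) study Bregman power $k$-means. Median-of-Means (MoM) bounds in terms of Rademacher complexity appear in Lecué et al. (2020) and Klochkov et al. (2021).

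For a general aggregator, the best bounds we know come from vector contraction (Maurer, 2016; Foster and Rakhlin, 2019). Both inequalities carry a factor $\sqrt k$, and neither uses symmetry.

Several ideas below are borrowed. Gaussian comparison for composite losses and the invariance of complexity under convex hulls appear in Bartlett and Mendelson (2002). Multiplying entropy estimates through a Hilbert space is classical; see Carl (1985). The concave case uses Maurey's sampling method in the multilevel form of Giles (2008). Our lower bounds use an embedding of the type found by Kashin (1977), and Feldman (2016) used codes to make empirical minimizers fail in convex optimization.

## 2 Problem Setting and Estimators

Let $\phi:\mathbb R^p\to\mathbb R$ be convex and differentiable, and let $d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\langle\nabla\phi(\theta),x-\theta\rangle$. Write $|\cdot|$ for the Euclidean norm and $\mathcal C=[-M,M]^p$. The data have law $P$ and empirical law $P_n$. The excess risk is $\mathcal E(\Theta)=Pf_\Theta-\inf_{\Theta'}Pf_{\Theta'}$.

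**Examples.** The minimum, the harmonic mean and the negative power means (Xu and Lange, 2019) are symmetric aggregators. So is every rank-weighted sum $\sum_jc_ja_{(j)}$ with $c_j\ge0$, where $a_{(1)}\le\dots\le a_{(k)}$. These sums include trimmed means, the mean divergence to the $m$ nearest centroids, and the neural gas objective (Martinetz et al., 1993).

**The hull estimator.** Let $\mathcal H$ be the convex hull of the sample, and let $\widehat\Theta$ be any minimizer of $P_nf_\Theta$ over $\mathcal H^k$.

**Median of Means.** Fix a partition of the indices into $L$ blocks of size $n/L$, with empirical laws $P_{(1)},\dots,P_{(L)}$. Let $\mathrm{MoM}(\Theta)$ be the median of the numbers $P_{(\ell)}f_\Theta$. Outliers can distort $\mathcal H$, so we trim it. Clip all observations to $\mathcal C$ and put $h=\lceil\sqrt{nL}\rceil$. Let $\mathcal H_h$ be the convex hull of all averages of $h$ observations with distinct indices. This is a zonoid trimmed region (Koshevoy and Mosler, 1997). Let $\widehat\Theta^{\rm MoM}$ minimize $\mathrm{MoM}$ over $\mathcal H_h^k$.

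## 3 Theoretical Analysis

The first three assumptions are those of Paul et al.

**A1.** The $X_i$ are i.i.d. with law $P$, and $P(\mathcal C)=1$.

**A2.** The function $\Psi:\mathbb R^k_{\ge0}\to\mathbb R_{\ge0}$ is nondecreasing in each argument, $\Psi(0)=0$, and $|\Psi(a)-\Psi(b)|\le\tau\|a-b\|_1$.

**A3.** The gradient $\nabla\phi$ is $H$-Lipschitz on $\mathcal C$.

**A4.** The function $\Psi$ is invariant under permutations of its arguments.

Put
$$D=2HM^2p,\qquad B=\tau kD,\qquad \nu=\min\{k,\sqrt p,n^{1/3}\}.$$
On $\mathcal C$ we have $d_\phi\le D$ and $f_\Theta\le B$. Let $\Lambda\le\tau k$ be the Lipschitz constant of $\Psi$ for $\|\cdot\|_\infty$. Throughout, $n\ge3$, and $\lesssim$, $c$ and $C$ refer to absolute constants.

By rescaling, all lemmas and proofs take $M=D=B=1$. Then $H=1/(2p)$, $\tau=1/k$ and $\Lambda\le1$.

### 3.1 Where the Centroids Lie

**Lemma 3.1** (Paul et al., 2021, Lemma 3.1). *If $\theta'$ minimizes $d_\phi(\cdot,\theta)$ over a compact convex set $\mathcal K$, then $d_\phi(x,\theta)\ge d_\phi(x,\theta')+d_\phi(\theta',\theta)$ for all $x\in\mathcal K$.*

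Taking $\mathcal K=\mathcal C$ gives a population minimizer $\Theta^*\in\mathcal C^k$. Taking $\mathcal K=\mathcal H$ shows that projection onto $\mathcal H$ never raises the empirical risk. Hence $\widehat\Theta$ is a global empirical minimizer. If $\phi$ is strictly convex and $\Psi$ is strictly increasing in each argument, every empirical minimizer already lies in $\mathcal H^k$.

### 3.2 Concentration via Reduction to One Centroid

Fix $x_1,\dots,x_n\in\mathcal C$ and a compact set $\mathcal K\subset\mathcal C$. With independent random signs $\epsilon_i$ and a standard Gaussian vector $g$, define
$$\mathcal R(\mathcal K)=\mathbb E\sup_{\Theta\in\mathcal K^k}\frac1n\sum_i\epsilon_if_\Theta(x_i),\qquad w(\mathcal K)=\frac{\mathbb E\sup_{\theta\in\mathcal K}\langle g,\theta\rangle}{M\sqrt p}.$$

**Lemma 3.2.** *Under A2–A4, if $W_1,\dots,W_n$ are independent standard Brownian motions, then*
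$$\mathcal R(\mathcal K)\le\sqrt{\frac\pi2}\;\mathbb E\sup_{\theta\in\mathcal K}\frac1n\sum_iW_i\big(d_\phi(x_i,\theta)\big).$$

The right side does not involve $k$. Its size is governed by the roughness of the Brownian paths.

**Theorem 3.1.** *Assume A2–A4.*

*(a) $\mathcal R(\mathcal C)\lesssim B\sqrt{\nu/n}$.*

*(b) $\mathcal R(\mathcal K)\lesssim B\big(w(\mathcal K)\sqrt{\log n}/n\big)^{1/2}$. In particular, $\mathcal R(\mathcal K)\lesssim B\sqrt{\log n/n}$ if $\mathcal K$ is the convex hull of at most $2n$ points.*

*(c) For such a hull and concave $\Psi$, we have $\mathcal R(\mathcal K)\lesssim D\sqrt{\tau\Lambda k/n}\,\log^3n$.*

**Proof sketch.** The Brownian process has increments of order the square root of a Euclidean seminorm. At resolution $\rho$ in that seminorm, the cube has entropy about $\min\{\rho^{-2},p\}$, which produces the factor $p^{1/4}$. A convex hull has entropy only about $\rho^{-1}\log n$, which the square root just absorbs. Smoothing the paths at scale $n^{-1/3}$ gives the third term in $\nu$.

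**Theorem 3.2.** *Under A1–A4, each of the following holds with probability at least $1-\delta$:*
$$\sup_{\Theta\in\mathcal C^k}|P_nf_\Theta-Pf_\Theta|\lesssim B\sqrt{\frac{\nu+\log(1/\delta)}n},\tag{1}$$
$$\sup_{\Theta\in\mathcal H^k}|P_nf_\Theta-Pf_\Theta|+\mathcal E(\widehat\Theta)\lesssim B\sqrt{\frac{\log(n/\delta)}n}.\tag{2}$$
*If $\Psi$ is concave, the right side of (2) can be replaced by $D\sqrt{\tau\Lambda k/n}\,\big(\log^3n+\sqrt{\log(1/\delta)}\big)$.*

The uniform part of (2) covers every iterate of an algorithm whose centroids are weighted means of the data.

For comparison, Foster and Rakhlin's inequality gives $D\Lambda\sqrt{k/n}$ up to logarithms. For the interquartile mean this is $D\sqrt{k/n}$, while (2) gives $D\sqrt{\log n/n}$. For the mean over the $m$ nearest centroids it is again $D\sqrt{k/n}$, while the concave bound gives $D\sqrt{k/(mn)}$ up to logarithms. For $k$-means, $k$-harmonic means and power $k$-means, $\tau=\Lambda$, and we recover their order without improving it.

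### 3.3 Lower Bounds

In this subsection $\phi(x)=\frac H2|x|^2$. The first result shows that all three regimes of $\nu$ occur, and that (2) fails for general empirical minimizers.

**Theorem 3.3.** *For all $k,p,n$ there are $\Psi$ and $P$ satisfying A1–A4 with*
$$\mathbb E\sup_{\Theta\in\mathcal C^k}|P_nf_\Theta-Pf_\Theta|\gtrsim B\sqrt{\nu/n}.$$
*If $160\le n^{1/3}\le\min\{k,\sqrt p\}$, there is also a sample-dependent $\Theta\in\mathcal C^k$ with $\mathbb E\,\mathcal E(\Theta)\gtrsim Bn^{-1/3}$ that minimizes both $P_nf_\Theta$ and, for every partition, $\mathrm{MoM}(\Theta)$.*

Let $\mathfrak M(\Psi)$ be the infimum over all estimators $\widetilde\Theta$ of $\sup_P\mathbb E\,\mathcal E(\widetilde\Theta)$ under A1.

**Theorem 3.4.** *(a) Suppose that $m$ divides $k$ and $p\ge16\log(k/m)$. Some concave $\Psi$ satisfying A2 and A4, with $\Lambda=m\tau$, has*
$$\mathfrak M(\Psi)\gtrsim D\min\{\Lambda,\sqrt{\tau\Lambda k/n}\}.$$
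*For $m=k$ this is $B/\sqrt n$, for every $k$ and $p$.*

*(b) Suppose that $k$ exceeds an absolute constant and $p\ge16\log k$. Some $\Ps$-aggregator $\Psi$ satisfying A2 has*
$$\mathfrak M(\Psi)\gtrsim\frac B{\log k}\min\{1,\sqrt{k/n}\}.$$

Thus both excess risk bounds in Theorem 3.2 are optimal up to logarithms, and A4 cannot be dropped.

### 3.4 Inference with Outliers

**A5.** The indices split into fixed sets $\mathcal I$ and $\mathcal O$, with $L>(2+\eta)|\mathcal O|$ for some $\eta>0$. The observations in $\mathcal I$ satisfy A1. Those in $\mathcal O$ are arbitrary and may depend on the others.

**Theorem 3.5.** *Under A2–A5, with probability at least $1-\delta$,*
$$\mathcal E(\widehat\Theta^{\rm MoM})\lesssim(1+\eta^{-1})\,B\sqrt{\frac{L+\log(n/\delta)}n}.$$

The corresponding bound of Paul et al., for minimization over the cube, has order $B\sqrt{(L+kp)/n}$.

## 4 Discussion

The two structural assumptions play different roles. Symmetry reduces the effective dimension to $\min\{k,\sqrt p,n^{1/3}\}$. Monotonicity allows the centroids to be confined to the hull of the data, which reduces it to $\log n$.

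Our lower bounds concern the worst aggregator in a class, so a particular objective can be easier. We do not know whether the factor $\sqrt{\log n}$ in the minimax upper bound is needed. The excess risk statements concern global minimizers, and we do not address their computation.

## Appendix A: Proofs of Lemmas

Write $d=d_\phi$. We use the following standard facts (Ledoux and Talagrand, 1991, Chapters 3–4; Talagrand, 2014, Chapter 2). The width of a set $K$ is $\mathbb E\sup_{t\in K}\langle g,t\rangle$.

* **(F1) Comparison.** Of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average.
* **(F2) Sudakov inequalities.** A set of width $W$ is covered by $\exp(CW^2/\rho^2)$ Euclidean balls of radius $\rho$. For any seminorm, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|g\|)^2/\rho^2)$ seminorm balls of radius $\rho$.
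* **(F3) Chaining.** Call $(T_s)_{s\ge0}$ admissible if $|T_0|=1$ and $\log|T_s|\lesssim2^s$. A centered Gaussian process on $K$ whose $L^2$ increments are bounded by a pseudometric $\varrho$ has expected supremum $\lesssim\sup_{t\in K}\sum_s2^{s/2}\varrho(t,T_s)$. A set of width $W$ has an admissible sequence for which this quantity, with the Euclidean metric, is $\lesssim W$.
* **(F4) Ellipsoids.** Consider an ellipsoid with semiaxes $\alpha_1\ge\alpha_2\ge\cdots$. Let $e_s$ be its least covering radius using $2^{2^s}$ of its points, or one point if $s=0$. Then $\sum_s2^{s/2}e_s\lesssim\sum_s2^{s/2}\alpha_{2^s}$.

We also use the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9). If $8$ divides $m$, there are $2^{m/8}$ binary words of length $m$ at mutual Hamming distance at least $m/8$.

**Lemma A.1.** *After subtracting an affine function from $\phi$, we have $d(x,\theta)=\phi(x)+\langle z(x),\xi(\theta)\rangle$ on $\mathcal C^2$. Here $z$ and $\xi$ map into $\mathbb R^{p+1}$, $|z|\le\sqrt2$, $|\xi|\le2$, and $\xi$ is $2/\sqrt p$-Lipschitz. The set $\xi(\mathcal K)$ has width at most $2w(\mathcal K)$.*

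*Proof.* Arrange that $\phi(0)=0$ and $\nabla\phi(0)=0$. Take $z(x)=(x/\sqrt p,1)$ and $\xi(\theta)=(-\sqrt p\,\nabla\phi(\theta),d(0,\theta))$. The identity
$$d(0,\theta)-d(0,\theta')=d(\theta',\theta)-\langle\nabla\phi(\theta')-\nabla\phi(\theta),\theta'\rangle$$
shows that the last coordinate of $\xi$ is $p^{-1/2}$-Lipschitz. By A3 the remaining block is $\frac12p^{-1/2}$-Lipschitz. Since $\xi(0)=0$, we get $|\xi|\le2$. The width bound follows from (F1). ∎

For $a\in[0,1]^k$ and $y\in[0,1]$, let $S_a(y)=\frac1k\#\{j:a_j>y\}$.

**Lemma A.2.** *There is a 1-Lipschitz function $G$ on $L^1[0,1]$ with $\Psi(a)=G(S_a)$.*

*Proof.* By A4 we may sort both arguments, so
$$|\Psi(a)-\Psi(b)|\le\frac1k\sum_j|a_{(j)}-b_{(j)}|=\|S_a-S_b\|_1.$$
Put $G(S)=\inf_a\{\Psi(a)+\|S-S_a\|_1\}$. ∎

**Proof of Lemma 3.2.** Let $S_{i,\Theta}$ be $S_a$ for $a=(d(x_i,\theta_j))_j$. Consider
$$Y_\Theta=\sum_i\int_0^1S_{i,\Theta}\,dW_i=\frac1k\sum_j\sum_iW_i\big(d(x_i,\theta_j)\big).$$
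Its increment variance is $\sum_i\|S_{i,\Theta}-S_{i,\Theta'}\|_2^2$. By Lemma A.2 this is at least $\sum_i|f_\Theta(x_i)-f_{\Theta'}(x_i)|^2$. Apply (F1), and bound the average over $j$ by a supremum over $\theta\in\mathcal K$. ∎

**Lemma A.3.** *Assume A1, and let $r$ bound $\mathcal R(\mathcal K)$ for all $x_1,\dots,x_n$ and all hulls $\mathcal K$ of $2n$ points of $\mathcal C$. For fixed $s_i\in\{-1,0,1\}$, with probability at least $1-\delta$,*
$$\sup_{\Theta\in\mathcal H^k}\frac1n\sum_is_i\big(f_\Theta(X_i)-Pf_\Theta\big)\le2r+\Lambda\sqrt{2\log(1/\delta)/n}.$$
*The same holds with $\mathcal C$ in place of all the hulls.*

*Proof.* Call the supremum $V$. Take an independent sample $(X_i')$, and let $\mathcal K$ be the hull of both samples. It contains $\mathcal H$ and is unchanged by swapping any $X_i$ with $X_i'$. For $\lambda>0$, Jensen's inequality and symmetrization therefore give $\mathbb Ee^{\lambda V}\le\mathbb Ee^{\lambda V'}$, where
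$$V'=\sup_{\Theta\in\mathcal K^k}\frac1n\sum_i\epsilon_is_i\big(f_\Theta(X_i)-f_\Theta(X_i')\big).$$
Given both samples, $V'$ has mean at most $2r$. Since $0\le f_\Theta\le\Lambda$, changing one sign changes $V'$ by at most $2\Lambda/n$. The bounded differences inequality gives $\mathbb Ee^{\lambda V'}\le e^{2\lambda r+\lambda^2\Lambda^2/(2n)}$. Chernoff's bound finishes the proof. ∎

**Lemma A.4.** *Let $x_{u,\pm}$, $1\le u\le N$, be distinct points of $\mathcal C$. Suppose that every $\Theta$ satisfies $0\le f_\Theta\le\varepsilon$ and $\sum_{u,\pm}f_\Theta(x_{u,\pm})\ge N\varepsilon$. Suppose also that, for each $\sigma\in\{\pm1\}^N$, some $f_\Theta$ vanishes at all the points $x_{u,\sigma_u}$. Then $\mathfrak M(\Psi)\gtrsim\varepsilon\min\{1,\sqrt{N/n}\}$.*

*Proof.* We use Assouad's method. Put $\gamma=\frac15\min\{1,\sqrt{N/n}\}$, and let $P_\sigma$ give mass $(1\pm\gamma)/(2N)$ to $x_{u,\pm\sigma_u}$. The optimal risk is at most $(1-\gamma)\varepsilon/2$, so
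$$\mathcal E(\Theta)\ge\frac\gamma N\sum_uf_\Theta(x_{u,\sigma_u}).$$
Flipping $\sigma_u$ changes the law of the sample by at most $3n\gamma^2/N$ in relative entropy, hence by at most $1/4$ in total variation. For uniform $\sigma$ and any estimator, it follows that
$$\mathbb Ef_{\widetilde\Theta}(x_{u,-\sigma_u})\le\mathbb Ef_{\widetilde\Theta}(x_{u,\sigma_u})+\varepsilon/4.$$
Summing over $u$ and using the hypothesis gives $\mathbb E\sum_uf_{\widetilde\Theta}(x_{u,\sigma_u})\ge3N\varepsilon/8$. ∎

## Appendix B: Proofs from Section 3.2

Write $z_i=z(x_i)$, and let $Z$ be the matrix with rows $z_i/\sqrt n$. Its squared Frobenius norm is at most 2. Let $e_s$ be the covering radii in (F4) for the image of the unit ball under $Z$. Let $V_s$ consist of one preimage of each center of the corresponding cover.

Index the process $n^{-1/2}\sum_iW_i(d(x_i,\theta))$ by $\xi=\xi(\theta)$. Its increment variance is
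$$\frac1n\sum_i|\langle z_i,\xi-\xi'\rangle|\le|Z(\xi-\xi')|=:\varrho(\xi,\xi')^2.$$
Lemma 3.2 and (F3) give, for every admissible $(T_s)$,
$$\sqrt n\,\mathcal R(\mathcal K)\lesssim\sup_{\xi\in\xi(\mathcal K)}\sum_s2^{s/2}\varrho(\xi,T_s).\tag{3}$$

### B.1 Proof of Theorem 3.1(a)

*The term $\sqrt p$.* By (F2), $e_s\lesssim2^{-s/2}$. In particular, $e^{Cp}$ balls of radius $p^{-1/2}$ cover the ellipsoid. Its dimension is at most $p+1$, so refining these balls by the volume bound gives $e_s\lesssim p^{-1/2}e^{-c2^s/p}$ for $2^s\ge p$. With $T_s=2V_s$, the right side of (3) is $\lesssim\sum_s2^{s/2}\sqrt{e_s}\lesssim p^{1/4}$.

*The term $k$.* This is the usual vector contraction, and it does not use A4. For independent standard Gaussians, Lemma A.1 gives
$$\mathbb E\sup_{\theta\in\mathcal C}\sum_ig_id(x_i,\theta)\le2\,\mathbb E\Big|\sum_ig_iz_i\Big|\le3\sqrt n.\tag{4}$$
By A2, $|f_\Theta(x)-f_{\Theta'}(x)|^2\le\frac1k\sum_j|d(x,\theta_j)-d(x,\theta_j')|^2$. Comparison with $k^{-1/2}\sum_{i,j}g_{ij}d(x_i,\theta_j)$ yields $\mathcal R(\mathcal C)\lesssim\sqrt{k/n}$.

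*The term $n^{1/3}$.* Let $\chi_t(y)=\min\{1,(t-y)_+/\rho\}$ on $[0,1]$, and put $\widetilde S_{i,\Theta}=\frac1k\sum_j\chi_{d(x_i,\theta_j)}$. Then $|G(\widetilde S_{i,\Theta})-f_\Theta(x_i)|\le\rho$. The proof of Lemma 3.2, applied to $\widetilde S$, gives
$$n\mathcal R(\mathcal C)\lesssim n\rho+\mathbb E\sup_{\theta\in\mathcal C}\sum_i\int_0^1\chi_{d(x_i,\theta)}\,dW_i.$$
We have
$$\|\chi_t-\chi_{t'}\|_2^2\le\|\chi_t-\chi_{t'}\|_1\|\chi_t-\chi_{t'}\|_\infty\le|t-t'|^2/\rho.$$
By (F1) and (4), the last expectation is at most $3\sqrt{n/\rho}$. Taking $\rho=n^{-1/3}$ gives $\mathcal R(\mathcal C)\lesssim n^{-1/3}$. ∎

### B.2 Proof of Theorem 3.1(b)

By Lemma A.1 and (F3), there are an admissible $(U_s)$ and a number $w'\lesssim w(\mathcal K)$ with the following property. For each $\xi\in\xi(\mathcal K)$, the Euclidean distances $\delta_s=\operatorname{dist}(\xi,U_s)$ satisfy $\sum_s2^{s/2}\delta_s\le w'$. The sets
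$$T_s=\{u+w'2^{-j}v:\ u\in U_s,\ v\in V_s,\ 0\le j\le s\}$$
also form an admissible sequence. Choosing the largest $j\le s$ with $w'2^{-j}\ge\delta_s$ shows that
$$\varrho(\xi,T_s)^2\le(2\delta_s+w'2^{-s})e_s.$$
By Cauchy–Schwarz, the sum in (3) is $\lesssim\big(w'\sum_s2^{s/2}e_s\big)^{1/2}$.

The matrix $Z$ has at most $n$ nonzero singular values $\alpha_i$, and $\sum_s2^s\alpha_{2^s}^2\le2\sum_i\alpha_i^2\le4$. Hence (F4) and Cauchy–Schwarz give $\sum_s2^{s/2}e_s\lesssim\sqrt{\log n}$. Finally, a hull of $2n$ points of $\mathcal C$ has $w\le\sqrt{2\log(2n)}$. ∎

### B.3 Proof of Theorem 3.1(c)

*Step 1: a Hellinger-type bound.* Let $(c_j)$ be a supergradient of $\Psi$ at a point with $0<a_1<\dots<a_k$. Then $0\le c_j\le1/k$ and $\sum_jc_j\le\Lambda$. Applying the supergradient inequality to transpositions of $a$ gives $c_1\ge\dots\ge c_k$. Hence $c_j\le\min\{1/k,\Lambda/j\}\le\sqrt{\Lambda/(kj)}$.

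Let $F_a$ be the empirical distribution function of the entries of $a$. By continuity, all $a,b\in[0,1]^k$ satisfy
$$|\Psi(a)-\Psi(b)|\le\sum_j\sqrt{\frac\Lambda{kj}}\,|a_{(j)}-b_{(j)}|\le2\sqrt\Lambda\int_0^1\big|\sqrt{F_a}-\sqrt{F_b}\big|\,dy.\tag{5}$$
The second inequality sums $j^{-1/2}$ over the ranks between $kF_a(y)$ and $kF_b(y)$.

*Step 2: brackets for one centroid.* Put $\ell=\log n$. Using (F2), cover $\xi(\mathcal K)$ at Euclidean radius $\sqrt\rho$. Then cover each ball at radius $\rho$ in the seminorm $\max_i|\langle z_i,\cdot\rangle|$. The vectors $t=(d(x_i,\theta))_i$ therefore have $\ell_\infty$ entropy $\lesssim\ell/\rho$.

Shift the covers upward and take running minima. This assigns to each $\theta$ vectors $\mathbf 1=t^0\ge t^1\ge\cdots$ with $t\le t^s\le t+2^{-s}$. The tuple $(t^0,\dots,t^s)$ takes at most $\exp(C2^s\ell)$ values.

*Step 3: sampling centroids.* Fix $\Theta$ and an integer $1\le T\le\log_2n$. Let $F_i$ be the distribution function of $t_i^T$ over the $k$ centroids. Let $q_{is}(y)$ be the fraction of centroids with $t_i^s\le y<t_i^{s-1}$. For $y<1$,
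$$F_i(y)=\sum_{s=1}^Tq_{is}(y),\qquad q_{is}(y)\le F_i(y)-F_i(y-2^{1-s}).$$
Since $1-u\le\log(1/u)$,
$$\int_0^1\frac{q_{is}}{F_i+1/n}\,dy\le\int_0^1\log\frac{F_i(y)+1/n}{F_i(y-2^{1-s})+1/n}\,dy\le2^{1-s}\log(n+1).$$

Independently for each $s$, sample $2^{T-s}$ centroids with replacement and use them to estimate all the $q_{is}$. The sum $\widehat F_i\ge0$ of these estimates is unbiased for $F_i$, with variance at most $\sum_s2^{s-T}q_{is}$. Thus
$$\mathbb E\,\frac1n\sum_i\int_0^1\Big(\sqrt{\widehat F_i+1/n}-\sqrt{F_i+1/n}\Big)^2dy\lesssim T\ell\,2^{-T}.$$
Assign to $\Theta$ one outcome $(\widehat F_i)_i$ that meets this bound. Over all $\Theta$, there are at most $\exp(CT2^T\ell)$ possible outcomes.

Replacing $t$ by $t^T$ changes a loss by at most $\Lambda2^{-T}$. By (5), two losses assigned the same outcome are within $C\sqrt\Lambda\,\ell2^{-T/2}$ in the empirical $L^2$ norm. Dudley's chaining over the $O(\ell)$ values of $T$ now gives $\mathcal R(\mathcal K)\lesssim\ell^3\sqrt{\Lambda/n}$. In the original units this is the claim. ∎

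### B.4 Proof of Theorem 3.2

The uniform bounds follow from Theorem 3.1 and Lemma A.3, taking all $s_i=1$ and then all $s_i=-1$. By Lemma 3.1, $P_nf_{\widehat\Theta}\le P_nf_{\Theta^*}$. Hence
$$\mathcal E(\widehat\Theta)\le(P-P_n)f_{\widehat\Theta}+(P_n-P)f_{\Theta^*}.$$
The uniform bound controls the first term. Hoeffding's inequality, with $0\le f_{\Theta^*}\le\Lambda$, controls the second. ∎

## Appendix C: Proofs from Sections 3.3 and 3.4

In C.1 and C.2, the normalization gives $d(x,\theta)=|x-\theta|^2/(4p)$.

### C.1 Proof of Theorem 3.3

If $\nu<160$, let $\Psi$ be the arithmetic mean and let $P$ be uniform on $\pm\mathbf 1$. With all centroids at $\mathbf 1$, the loss is a fair Bernoulli variable. The expected deviation is then $\gtrsim n^{-1/2}$, which suffices.

Otherwise, let $m$ be the largest multiple of 8 not exceeding $\nu/20$. We construct $N=m^3/8$ points on which the losses realize every pattern in $\{0,\varepsilon\}^N$, where $\varepsilon=1/(4096m)$.

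*Step 1: directions.* Put $q=\lfloor p/3\rfloor$, so that $q\ge p/4\ge100m^2$. Draw $s_1,\dots,s_{m^2}$ independently and uniformly from $\{\pm1\}^q$. For a unit vector $\lambda$, Khintchine's inequality gives $\mathbb E\|\sum_u\lambda_us_u\|_1\ge q/\sqrt2$. By symmetrization and contraction, the expected supremum over $\lambda$ of the downward deviation is at most $2m\sqrt q\le q/5$.

Fix an outcome with $\|\sum_u\lambda_us_u\|_1\ge q|\lambda|/2$ for all $\lambda$. By duality, every $y\in\mathbb R^{m^2}$ with $|y|\le q/4$ equals $(\langle s_u,\beta\rangle)_u$ for some $\beta\in[-\frac12,\frac12]^q$.

*Step 2: points and centroids.* Use three blocks of $q$ coordinates and set any others to zero. The points are
$$x_{u,v}=\big(s_u,\,0,\,\tfrac vm\mathbf 1\big),\qquad 1\le u\le m^2,\quad 1\le v\le m/8.$$
To each $\pi\in\{0,1\}^{m/8}$ assign a distinct Varshamov–Gilbert word of length $m$, followed by its complement. Call the result $\omega(\pi)\in\{0,1\}^{2m}$. For $\pi\ne\pi'$, at least $m/8$ positions $r$ have $\omega_r(\pi)>\omega_r(\pi')$.

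Let $\varsigma_r=-1$ for $r\le m$ and $\varsigma_r=1$ for $m<r\le2m$. Given strings $\pi^1,\dots,\pi^{m^2}$, Step 1 supplies points $\vartheta_r=(\beta_r,\gamma_r,-\varsigma_r\mathbf 1)\in\mathcal C$ with
$$\langle s_u,\beta_r\rangle=-\frac{q\,\omega_r(\pi^u)}{16m},\qquad|\beta_r|^2+|\gamma_r|^2=q\Big(\frac12+\frac r{4m}\Big).$$
Form $\Theta$ by repeating each $\vartheta_r$ a fixed number of times, at least $k/(4m)$. We have
$$d(x_{u,v},\vartheta_r)=\frac q{4p}\left[\frac32+\Big(1+\frac{\varsigma_rv}m\Big)^2+\frac{2r+\omega_r(\pi^u)}{8m}\right].$$
This increases with $r$. The sorted vector of divergences at $x_{u,v}$ depends only on $(v,\pi^u)$; call it $a(v,\pi^u)$.

*Step 3: the aggregator.* Let $(v,\pi)\ne(v',\pi')$. For at least $m/8$ values of $r$, the entry of $a(v,\pi)$ exceeds that of $a(v',\pi')$ by at least $1/(128m)$. For $v=v'$ this is the property of the code. For $v\ne v'$, the squared term is larger by at least $7/(4m)$ for one of the two signs $\varsigma_r$, which outweighs the code term. Therefore
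$$\frac1k\sum_j\big(a_j(v,\pi)-a_j(v',\pi')\big)_+\ge\varepsilon.$$
Define
$$\Psi(b)=\min\Big\{\varepsilon,\ \min_{(v,\pi):\,\pi_v=0}\frac1k\sum_j\big(b_{(j)}-a_j(v,\pi)\big)_+\Big\}.$$
This satisfies A2 and A4, and $f_\Theta(x_{u,v})=\varepsilon\pi^u_v$. Every pattern is thus realized.

*Step 4: conclusion.* Let $P$ be uniform on the $N\le n$ points. The uniform deviation is at least $\varepsilon$ times the total variation distance between $P_n$ and $P$. Each count has mean absolute deviation $\gtrsim\sqrt{n/N}$. The expected uniform deviation is therefore $\gtrsim\varepsilon\sqrt{N/n}\gtrsim\sqrt{\nu/n}$.

If $\nu=n^{1/3}$, choose the pattern that equals $\varepsilon$ exactly on the unobserved points. Every observed loss is zero, so this $\Theta$ minimizes both objectives. The optimal risk is zero and $N\gtrsim n$. Hence $\mathbb E\,\mathcal E(\Theta)=\varepsilon(1-1/N)^n\gtrsim n^{-1/3}$. ∎

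### C.2 Proof of Theorem 3.4

If $r\ge\max\{1,16\log N\}$, Hoeffding's inequality and a union bound give $v^1,\dots,v^N\in\{\pm1\}^r$ with $|\langle v^u,v^{u'}\rangle|\le r/2$ for $u\ne u'$. Choose signs so that each $v^u$ has first entry 1. We apply Lemma A.4 with $x_{u,\pm}=\pm v^u$.

(a) Take $N=k/m$, $r=p$ and
$$\Psi(a)=\min_{|J|=m}\frac1k\sum_{j\in J}\min\{a_j,\tfrac1{16}\},\qquad\varepsilon=\frac m{16k}.$$
This function is concave and satisfies A2 and A4, with $\Lambda=m/k$. Distinct points have divergence at least $1/4$, so no centroid has divergence below $1/16$ from two of them. The total loss over the $2N$ points is therefore at least $(2Nm-k)/(16k)=N\varepsilon$. Placing $m$ centroids on each of $N$ chosen points makes their losses zero. Lemma A.4 gives the claim.

(b) Take $r=\lceil16\log k\rceil$, a multiple $m$ of 8 in $[k/8,k/4]$, and $N=m/8$. For large $k$ we have $m\ge r$. Embed $\mathbb R^r$ in $\mathbb R^p$ by repeating each coordinate $\lfloor p/r\rfloor$ times and padding with zeros. On the image, $d$ is $\kappa$ times the squared distance in $\mathbb R^r$, where $\kappa\ge1/(8r)$.

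Assign distinct Varshamov–Gilbert words $c(\sigma)\in\{\pm1\}^m$ to the vectors $\sigma\in\{\pm1\}^N$. Let $\vartheta_1,\dots,\vartheta_m$ cycle through the basis vectors $\mathbf e_1,\dots,\mathbf e_r$, and put $\vartheta_{m+i}=c_i(\sigma)\mathbf e_1$ for $i\le m$. The first $4m$ centroids of $\Theta^\sigma$ are $\vartheta_1,-\vartheta_1,\dots,\vartheta_{2m},-\vartheta_{2m}$, and the rest are zero. Let $J(u,\sigma)$ index the centroids whose inner product with $\sigma_uv^u$ in $\mathbb R^r$ is 1.

Any two sets $J(u,\sigma)$ and $J(u',\sigma')$ share at least $m/8$ indices:

* If $u\ne u'$ or $\sigma_u=\sigma'_u$, the two points agree in at least $r/4$ coordinates. Each basis vector occurs at least $m/(2r)$ times among $\vartheta_1,\dots,\vartheta_m$.
* Otherwise $\sigma\ne\sigma'$, and each $i$ with $c_i(\sigma)\ne c_i(\sigma')$ gives a shared index.

Put $\varepsilon=\kappa m/(4k)\gtrsim1/\log k$ and
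$$\Psi(a)=\min\Big\{\varepsilon,\ \min_{u,\sigma}\frac1k\sum_{j\in J(u,\sigma)}\big(a_j-\kappa(r-1)\big)_+\Big\}.$$
This satisfies A2, and $f_{\Theta^\sigma}(\sigma_uv^u)=0$ for all $u$. Every $\theta\in\mathbb R^p$ satisfies $d(v^u,\theta)+d(-v^u,\theta)\ge2\kappa r$. The intersection property therefore gives $f_\Theta(v^u)+f_\Theta(-v^u)\ge\varepsilon$ for every $\Theta$. Lemma A.4 applies. ∎

### C.3 Proof of Theorem 3.5

Put $\rho=\sqrt{(L+\log(n/\delta))/n}$. Let $\mathcal H_{\mathcal I}$ and $P_{\mathcal I}$ be the hull and the empirical law of the inliers, and note that $|\mathcal I|>n/2$. Call a block clean if it contains no outlier.

Apply Lemma A.3 to the inliers. Use the two constant sign vectors, and all vectors that are constant signs on each clean block and zero elsewhere. There are at most $2^L+2$ of these. With probability at least $1-\delta/2$, every $\Theta\in\mathcal H_{\mathcal I}^k$ satisfies
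$$|P_{\mathcal I}f_\Theta-Pf_\Theta|\lesssim\rho,\qquad\sum_{\ell\text{ clean}}|P_{(\ell)}f_\Theta-Pf_\Theta|\lesssim L\rho.\tag{6}$$

A point of $\mathcal H_h$ puts weight at most $|\mathcal O|/h\le\rho$ on outliers, so it lies within $2\sqrt p\,\rho$ of $\mathcal H_{\mathcal I}$. By Lemma A.1 and A2, the bounds (6) extend to $\mathcal H_h^k$.

If $|\mathrm{MoM}(\Theta)-Pf_\Theta|=t$, then at least $L/2-|\mathcal O|\ge\eta L/(4+2\eta)$ clean blocks deviate by at least $t$. Hence
$$\sup_{\Theta\in\mathcal H_h^k}|\mathrm{MoM}(\Theta)-Pf_\Theta|\lesssim(1+\eta^{-1})\rho.\tag{7}$$

It remains to find a good comparator in $\mathcal H_h^k$. Let $\theta_j'$ be the projection of $\theta_j^*$ onto $\mathcal H_h$. The function $x\mapsto d(x,\theta_j')-d(x,\theta_j^*)$ is affine, and by Lemma 3.1 it is nonpositive on $\mathcal H_h$. It is therefore positive at fewer than $h$ observations, since otherwise it would be positive at an average of $h$ of them.

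By A2, $\Psi(a)-\Psi(b)\le\frac1k\sum_j(a_j-b_j)_+$, so
$$P_{\mathcal I}f_{\Theta'}\le P_{\mathcal I}f_{\Theta^*}+h/|\mathcal I|.$$
Here $h/|\mathcal I|\lesssim\rho$. Together with (6) and Hoeffding's inequality for $f_{\Theta^*}$, this gives $\mathcal E(\Theta')\lesssim\rho$ outside a further event of probability $\delta/2$. Since $\mathrm{MoM}(\widehat\Theta^{\rm MoM})\le\mathrm{MoM}(\Theta')$, inequality (7) completes the proof. ∎
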